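# The Worst-Case Complexity of Block Diagonalization for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson and Patriksson (1994) observed that methods for variational inequalities seem to need severe convergence conditions once their cost approximation varies with the iteration. We show that the difficulty is inherent for the classical example, block diagonalization, whose subproblems compute best responses in a game. Consider unconstrained two-player games of arbitrary dimension whose mapping is strongly monotone and co-coercive, with condition number $\kappa$. For large $\kappa$, the number of subproblems that the best deterministic algorithm needs to halve the error, if it sees only their solutions, lies between $e^{c\sqrt\kappa}$ and $\kappa^{C\sqrt\kappa}$. The lower bound also covers line searches and master problems within the span of the responses. In contrast, $O(\kappa)$ evaluations of the mapping suffice, and so do polynomially many best responses in potential games and in zero-sum games. A second construction, with dimension and condition number polynomial in $m$, forces randomized algorithms to use at least $2^m-1$ subproblems to reach an inverse polynomial accuracy. The upper bound is attained by an averaging scheme which also allows constraints and any sequence of uniformly strongly convex and smooth cost approximations.

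**Key Words:** Variational Inequalities, Gap Functions, Cost Approximation, Diagonalization, Best Responses, Oracle Complexity

**Abbreviated title:** Complexity of Block Diagonalization

## 1 Introduction

Given a nonempty closed convex set $X$ in a Euclidean space, and a mapping $F$ from $X$ into that space, we seek a point $z^*\in X$ with

$$\text{[VIP]}\qquad F(z^*)^T(z-z^*)\ge0,\quad\forall\,z\in X.$$

We assume throughout that $F$ is *strongly monotone* and *co-coercive*: for some $0<\mu\le\ell$ and all $z,z'\in X$,

$$[F(z)-F(z')]^T(z-z')\ \ge\ \max\left\{\mu\|z-z'\|^2,\ \ell^{-1}\|F(z)-F(z')\|^2\right\}.\tag{1.1}$$

Then $F$ is $\ell$-Lipschitz and [VIP] has exactly one solution. We call $\kappa=\ell/\mu$ the *condition number*. Every $\mu$-strongly monotone and $M$-Lipschitz mapping satisfies (1.1) with $\ell=M^2/\mu$. For the gradient of a convex function on the whole space one may take $\ell=M$.

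Many algorithms replace [VIP] by a sequence of convex programs. Larsson and Patriksson (1994), building on Auchmuty (1989), describe these programs as evaluations of gap functions, each determined by a convex cost approximation. They prove convergence for a fixed approximation. For approximations that change with the iteration they leave convergence under equicontinuity open, and they suggest in their Remark 5.4 that restrictive conditions may be unavoidable.

The classical iteration dependent choice is *diagonalization*, in which each block of variables is optimized while the others are frozen. A counterexample to one version of this method says little about the next, which may use damping, averaging, extrapolation, a master problem, or Newton steps on the response map. We therefore ask whether *any* way of combining the subproblem solutions solves strongly monotone problems efficiently. The answer is negative, already for unconstrained games with two players.

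1. In sufficiently high dimension, every deterministic algorithm that sees only subproblem solutions needs $e^{c\sqrt\kappa}$ of them to reduce the error at all. So does every method that stays in their span (Theorem 4.2).
2. Randomization does not help to obtain a bound polynomial in the dimension, the condition number and the inverse accuracy (Theorem 5.2).
3. The exponent $\sqrt\kappa$ in the first result is correct up to a logarithmic factor (Theorem 6.1).

Our conventions are as follows. Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants which may change between occurrences. When two arguments are being compared, $\Delta$ denotes the value at the primed argument minus the value at the unprimed one. For a differentiable function $v$ we write $D_v(x',x)=v(x')-v(x)-\nabla v(x)^T(x'-x)$.

Section 2 defines the algorithm classes and states the complexity theorem, and Section 3 reviews earlier work. Section 4 proves the lower bound in terms of $\kappa$. Section 5 treats polynomial dimension and the equicontinuity question. Section 6 proves the upper bound, and Section 7 lists what remains open.

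## 2 Background and motivation

Let $f$ be convex and differentiable. The gap function of Auchmuty (1989) is

$$\text{[CA]}\qquad \tilde G(z)=\max_{s\in X}\left\{f(z)-f(s)+[F(z)-\nabla f(z)]^T(z-s)\right\}.$$

Its maximizers $s$ are characterized by

$$[F(z)+\nabla f(s)-\nabla f(z)]^T(z'-s)\ge0,\quad\forall\,z'\in X.\tag{2.1}$$

Letting $f$ depend on the current point gives the subproblems of Dafermos (1983) and Wu *et al.* (1993); see Larsson and Patriksson (1994, Section 5).

**Definition 2.1 (Games and responses)** *The class $\mathcal G(n,\kappa)$ consists of the problems on $X=\Re^n\times\Re^n$, with points $z=(x,y)$, whose mapping has the form*

$$F=(F_1,F_2)=(\nabla_xJ_1,\nabla_yJ_2)$$

*for two cost functions $J_1,J_2$, and satisfies (1.1) with $\ell/\mu\le\kappa$. The best responses are*

$$B_1(y)=\arg\min_xJ_1(x,y),\qquad B_2(x)=\arg\min_yJ_2(x,y),$$

*and we write $B(z)=(B_1(y),B_2(x))$.*

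At the point $z=(x,y)$, choose $f(x',y')=J_1(x',y)+J_2(x,y')$. This function is $\mu$-strongly convex, has an $\ell$-Lipschitz gradient, and satisfies $\nabla f(z)=F(z)$. The solution of [CA] is then $B(z)$, and

$$\tilde G(z)=J_1(x,y)-J_1(B_1(y),y)+J_2(x,y)-J_2(x,B_2(x))\tag{2.2}$$

is the gap function associated with Nikaidô and Isoda (1955). The solution $z^*$ is the only fixed point of $B$.

**Definition 2.2 (Algorithm classes)** *A query is one evaluation of $B$.*

1. *A response algorithm knows $n$ and $\kappa$, queries arbitrary adaptively chosen points, and returns a point $\hat z$. It receives no other information about the game.*
2. *A span method may know the game completely, but each block of each query, and of $\hat z$, lies in the linear span of the blocks of the earlier answers.*

The origin plays the role of the starting point. The first class contains the Jacobi and Gauss-Seidel methods, successive averages, and all quasi-Newton schemes for the equation $B(z)=z$. The second contains line searches along $B(z)-z$ on any merit function, and column generation with best response columns and an exact master problem.

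Let $\mathcal N(\kappa)$ be the least number of queries with which, for every $n$, some deterministic response algorithm guarantees $\|\hat z-z^*\|\le\frac12\|z^*\|$ on $\mathcal G(n,\kappa)$.

**Theorem 2.1 (Complexity of block diagonalization)** *For all sufficiently large $\kappa$,*

$$e^{c\sqrt\kappa}\ \le\ \mathcal N(\kappa)\ \le\ \left\lceil(4\kappa)^{18\sqrt\kappa}\right\rceil .$$

The lower bound is Theorem 4.2 with $m=\lfloor\sqrt{\kappa/C_0}\rfloor$. The upper bound follows from Theorem 6.1.

## 3 Earlier results

### 3.1 Convergence results

Diagonalization converges when the interaction between the blocks is weak; see Florian and Spiess (1982), Pang and Chan (1982) and Dafermos (1983). Damped best responses also converge in zero-sum games and under related convexity assumptions (Uryas'ev and Rubinstein, 1994; Hofbauer and Sorin, 2006). With a suitable *fixed* approximation no such structure is needed; see Cohen (1988), Fukushima (1992), Zhu and Marcotte (1996) and, for $f\equiv0$, Hough (2026).

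For comparison with Theorem 2.1 we record what the standard arguments give.

**Theorem 3.1 (Polynomial cases)** *Consider a game in $\mathcal G(n,\kappa)$, with $\kappa=\ell/\mu$.*

1. *The iteration $z\mapsto z-F(z)/\ell$ halves the error in $O(\kappa)$ steps.*
2. *If $J_1=J_2$ or $J_1=-J_2$, then the iteration $z\mapsto z+t(B(z)-z)$, with $t=1/2$ or $t=1/(4\kappa^2)$ respectively, halves the error in $O(\kappa^2\log2\kappa)$ steps.*

**Proof**

1. By (1.1), each step multiplies $\|z-z^*\|^2$ by at most $1-1/\kappa$.

2. Put $J=J_1$ and $d=B(z)-z$. The function (2.2) lies between $\|F(z)\|^2/(2\ell)$ and $\|F(z)\|^2/(2\mu)$, and is at least $\mu\|d\|^2/2$. If $J_2=J$, then convexity gives
$$J(z+d/2)\le J(z)-\tilde G(z)/2\le J(z)-[J(z)-J(z^*)]/(2\kappa).$$
If $J_2=-J$, then $\nabla\tilde G(z)=(F_1(x,B_2(x)),F_2(B_1(y),y))$. This gradient is $2\ell\kappa$-Lipschitz, since $B_1$ and $B_2$ are $\kappa$-Lipschitz. The convexity and concavity of $J$ give $\nabla\tilde G(z)^Td\le-\tilde G(z)$. Hence $\tilde G(z+td)\le(1-t+2\kappa^2t^2)\tilde G(z)$. In both cases the decreasing quantity is proportional to $\|z-z^*\|^2$ within a factor $\kappa^3$. □

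### 3.2 Lower bounds

Exponential query bounds are known in the absence of monotonicity: for Brouwer fixed points (Hirsch *et al.*, 1989), Nash equilibria (Babichenko, 2016) and min-max optimization (Bernasconi *et al.*, 2026).

The closest results concern best responses in finite zero-sum games. Daskalakis and Pan (2014) show that fictitious play can be slow, and Zhang and Sandholm (2024) give exponential bounds for the double oracle method. Hazan and Koren (2016) prove that algorithms with best response oracles need time roughly the square root of the number of pure strategies. Those games are not strongly monotone, and their responses are discontinuous. By Theorem 3.1, no zero-sum example can give Theorem 2.1. We know of no earlier superpolynomial bound for all response algorithms on well-conditioned strongly monotone games.

Several of our tools are borrowed. Revealing one hidden direction per query goes back to Nemirovsky and Yudin (1983); for the randomized version see Woodworth and Srebro (2016) and Carmon *et al.* (2020). Games in which the larger number wins appear in Zhang and Sandholm (2024). The logarithmic cost of representing an ordering by inner products is classical; see Kwapień and Pełczyński (1970). Letting one player imitate the other is a standard device, used for instance by Babichenko (2016).

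## 4 A game with slow best responses

We prescribe the best responses first and construct the costs afterwards. Each player chooses, in effect, a distribution on $\{1,\dots,N\}$, and the larger number wins. The response is to draw twice from the opponent's distribution, take the larger number, and add one. This extends the support by a single number, yet it wins by a constant margin. In suitable coordinates the margin pays for strong convexity of order $1/\log N$ and smoothness of order $\log N$.

### 4.1 Convex interpolation

Consider a nonempty family of points $z_i$, values $\psi_i$ and gradients $g_i$. We call

$$E_{ij}=\psi_j-\psi_i-g_i^T(z_j-z_i)$$

the *defect* with *base* $z_i$. The following lemma is known (Azagra and Mudarra, 2017; Taylor *et al.*, 2017), and we include its short proof.

**Lemma 4.1 (Interpolation)**

1. *If $E_{ij}\ge\|g_j-g_i\|^2/(2L)$ for all $i,j$, then some convex function with an $L$-Lipschitz gradient has the given values and gradients.*
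2. *If $E_{ij}\ge\tau(\|z_j-z_i\|^2+\|g_j-g_i\|^2)$ for all $i,j$, where $0<\tau\le1$, then so does some $\tau$-strongly convex function with a $(3/\tau)$-Lipschitz gradient.*

**Proof**

1. Let $h(g)=\sup_j\{z_j^Tg-\psi_j+\|g-g_j\|^2/(2L)\}$. By assumption, the supremum at $g=g_i$ is attained for $j=i$. Thus $h$ is proper, closed and $(1/L)$-strongly convex, with $h(g_i)=z_i^Tg_i-\psi_i$ and $z_i\in\partial h(g_i)$. Its conjugate is the required function.

2. Subtract $\frac\tau2\|z\|^2$ from the data. The new defects are at least $\frac\tau4\|\Delta g-\tau\Delta z\|^2$, so the first part applies with $L=2/\tau$. Then add the quadratic back. □

### 4.2 A bilinear form on a binary tree

Fix $m\ge2$ and $N=2^m-1$. Number the nodes of the complete binary tree with $m$ levels in preorder: first a node, then its left subtree, then its right subtree. The subtree with root $a$ is an interval $I_a=\{a,\dots,e(a)\}$, and every node belongs to at most $m$ such intervals.

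For a node $j$, let $R(j)$ be the set of nodes $a>j$ whose parent is at most $j$. The intervals $I_a$, $a\in R(j)$, partition $\{j+1,\dots,N\}$. The parent of each $a\in R(j)$ lies on the path from the root to $j$, so $|R(j)|\le2m$.

For $x\in\Re^N$ define the *mass* $p_a(x)$ as $x_a$ minus the sum of the coordinates of the children of $a$. Then $x_a=\sum_{j\in I_a}p_j(x)$, and $x_1$ is the total mass. Also $\|p(x)\|^2\le6\|x\|^2$. Put

$$h_j(x)=\sum_{i\le j}p_i(x),\qquad t_a(x)=\sum_{j>e(a)}p_j(x)=\sum_{a'\in R(e(a))}x_{a'},$$

with $h_j=0$ for $j\le0$, and let

$$\Sigma=\{x\in\Re^N\mid p(x)\ge0,\ x_1\le1\}.$$

For $x\in\Sigma$ we have $0\le x_a\le x_1$ and $\sum_ax_a\le mx_1$, so that

$$\|x\|^2\le mx_1^2.\tag{4.1}$$

The advantage of $y$ over $x$ is the skew-symmetric form

$$\omega(x,y)=\sum_{i,j}\operatorname{sgn}(j-i)\,p_i(x)p_j(y)=\sum_{j=1}^N\left[h_{j-1}(x)h_j(y)-h_j(x)h_{j-1}(y)\right].\tag{4.2}$$

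Group the pairs $i<j$ by their lowest common ancestor $a$, with left and right children $a'$ and $a''$. This gives

$$\sum_{i<j}p_i(x)p_j(y)=\sum_{a\text{ not a leaf}}\left[p_a(x)(y_{a'}+y_{a''})+x_{a'}y_{a''}\right].$$

The Cauchy-Schwarz inequality bounds this sum by $(\sqrt{12}+1)\|x\|\|y\|$ in absolute value. Therefore

$$|\omega(x,y)|\le9\|x\|\|y\|,\quad\forall\,x,y\in\Re^N.\tag{4.3}$$

Define $b:\Sigma\to\Sigma$ by

$$h_j(b(x))=h_{j-1}(x)^2,\quad j=1,\dots,N.\tag{4.4}$$

This is the response described above, with any mass beyond $N$ discarded. Note that $b(x)_1\le x_1^2$. For $x,y\in\Sigma$ let

$$\begin{aligned}W(x,y)&=\omega(x,b(x))+\omega(y,b(y))+\omega(x,y)-\omega(b(x),b(y)),\\ \Theta(x,y)&=x_1^2-b(x)_1^2+(y_1-b(x)_1)^2\ \ge0.\end{aligned}$$

**Lemma 4.2 (A constant margin)** *There is an absolute constant $\beta\ge4$ such that*

$$W(x,y)+\beta\,\Theta(x,y)\ge(x_1^2+y_1^2)/16,\quad\forall\,x,y\in\Sigma.$$

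**Proof** We first work with finitely supported measures on the integers, defining $\omega$ by the first formula in (4.2). Let $\hat p$ be the image of $p\otimes p$ under $(i,j)\mapsto\max\{i,j\}+1$. We claim that for probability measures $p$ and $q$,

$$\omega(p,\hat p)+\omega(q,\hat q)+\omega(p,q)-\omega(\hat p,\hat q)\ge1/6.\tag{4.5}$$

The first of three independent samples from $p$ is strictly largest with probability at most $1/3$. Hence $\omega(p,\hat p)\ge1/3$, and likewise for $q$. Let $P_j$ and $Q_j$ be the distribution functions of $p$ and $q$. Since $\omega(p,q)=\sum_jq_j(P_{j-1}+P_j)-1$,

$$\omega(p,q)-\omega(\hat p,\hat q)=\sum_jq_j\sum_{i\in\{j-1,j\}}\left[P_i-(Q_{j-1}+Q_j)P_i^2\right].$$

Each bracket is concave in $P_i\in[0,1]$, and is thus at least $\min\{0,1-Q_{j-1}-Q_j\}$. Jensen's inequality on each interval $[Q_{j-1},Q_j]$ shows that the whole sum is at least $2\int_0^1\min\{0,1-2t\}\,dt=-1/2$. This proves (4.5).

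Now let $S^2=x_1^2+y_1^2$ and $s=b(x)_1$, and let $\eta\in(0,1/4]$ be a constant to be fixed. We have $|W|\le2S^2$. If $\Theta\ge\eta^2S^2$, the lemma therefore holds with $\beta=3/\eta^2$.

Suppose that $\Theta<\eta^2S^2$. Then $y_1\le x_1+\eta(x_1+y_1)$, so $y_1\le2x_1$ and $x_1>0$. It follows that

$$x_1^2-x_1^4\le x_1^2-s^2\le5\eta^2x_1^2 .$$

Thus $x_1$, $s$ and $y_1$ are all $1-O(\eta)$. Put $p=p(x)$ and $q=p(y)$, and write

$$W=\omega(x,b(x))+\omega(x,y)+\omega(y-b(x),b(y)).$$

We make three replacements.

- Replace $b(y)$ by $\hat q$. This adds a mass of at most one at $N+1$, and changes $W$ by at most $|y_1-s|=O(\eta)$.
- Replace $b(x)$ by $\hat p$. This adds the mass $x_1^2-s=O(\eta)$.
- Normalize $p$ and $q$. This changes each of the four measures by $O(\eta)$ in total variation.

The coefficients of $\omega$ are bounded by one, so (4.5) gives $W\ge1/6-C\eta$. For a small absolute $\eta$ this is at least $1/8\ge S^2/16$. □

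With this $\beta$ and with $\varepsilon=1/400$, define

$$\varphi(x)=\frac\varepsilon m\sum_{a=2}^Nx_a^2\left(8+t_a(x)^2\right),\qquad Q(x)=\beta x_1^2+\varepsilon\|p(x)\|^2.$$

The function $\varphi$ is a polynomial with nonnegative coefficients in $x_2,\dots,x_N$. By (4.1), $0\le\varphi(x)\le9\varepsilon x_1^2$ on $\Sigma$.

**Lemma 4.3 (Monotonicity of the response)** *The function $\varphi$ is convex on $\Sigma$. For all $x,x'\in\Sigma$,*

$$\omega(\Delta x,\Delta b)+D_\varphi(x',x)+\tfrac12Q(\Delta x)\ge\frac cm\left(\|\Delta x\|^2+\|\Delta b\|^2\right).$$

**Proof** For $t\in[0,1]$, the second derivative of $s^2(8+t^2)$ in the direction $(\dot s,\dot t)$ is

$$2(8+t^2)\dot s^2+8st\dot s\dot t+2s^2\dot t^2\ge2\dot s^2+s^2\dot t^2.$$

This proves convexity. For $s,s'\ge0$ we have $\int_0^1(1-\tau)((1-\tau)s+\tau s')^2d\tau\ge(s+s')^2/12$. Since $t_1=0$, Taylor's formula yields

$$D_\varphi(x',x)\ge\frac\varepsilon m\Big(\sum_{a\ge2}(\Delta x_a)^2+\frac{\mathcal T}{12}\Big),\qquad\mathcal T=\sum_a(x_a+x_a')^2(\Delta t_a)^2.$$

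Put $\delta_j=h_j(x')-h_j(x)$ and $\sigma_j=h_j(x')+h_j(x)$. The $\sigma_j$ are nondecreasing and lie in $[0,2]$, and $\delta_N=\Delta x_1$. By (4.4), $h_j(\Delta b)=\sigma_{j-1}\delta_{j-1}$. Using (4.2) and $2\delta_{j-2}\delta_j\le\delta_{j-2}^2+\delta_j^2$, we obtain

$$\begin{aligned}\omega(\Delta x,\Delta b)&=\sum_{j=1}^N\left[\sigma_{j-1}\delta_{j-1}^2-\sigma_{j-2}\delta_{j-2}\delta_j\right]\\&\ge\frac12\sum_{j=1}^N(\sigma_j-\sigma_{j-2})\delta_j^2-\frac12\sigma_N\delta_N^2\ \ge\ \frac12\mathcal D-\delta_N^2,\end{aligned}$$

where $\mathcal D=\sum_j(\sigma_j-\sigma_{j-1})\delta_j^2$. As $\beta\ge4$, the left hand side in the lemma is at least $c\mathcal E/m$, where

$$\mathcal E=\|\Delta x\|^2+\mathcal T+m\left(\mathcal D+\delta_N^2+\|p(\Delta x)\|^2\right).$$

It remains to show that $\|\Delta b\|^2\le C\mathcal E$. With $\gamma_j=\sigma_j\delta_j$,

$$\Delta b_a=(\gamma_{e(a)}-\gamma_{a-1})-(\gamma_{e(a)}-\gamma_{e(a)-1})+(\gamma_{a-1}-\gamma_{a-2}).\tag{4.6}$$

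We use the identity $\gamma_k-\gamma_i=\sigma_i(\delta_k-\delta_i)+(\sigma_k-\sigma_i)\delta_k$ twice. First, it gives

$$\gamma_{e(a)}-\gamma_{a-1}=\sigma_{a-1}\Delta x_a+(x_a+x'_a)(\delta_N-\Delta t_a).$$

By (4.1), the squares of these terms sum to at most $C(\|\Delta x\|^2+m\delta_N^2+\mathcal T)$. Second, it gives

$$\sum_j(\gamma_j-\gamma_{j-1})^2\le8\|p(\Delta x)\|^2+4\mathcal D.$$

Each $j$ equals $e(a)$ for at most $m$ nodes $a$. The squares of the last two terms in (4.6) therefore also sum to at most $C\mathcal E$. □

### 4.3 The game and the lower bound

To extend the response to all of $\Re^N$, let $\Lambda=C_1m$ for a large absolute constant $C_1$, and consider the Moreau envelope

$$\bar\varphi(x)=\min_{q\in\Sigma}\left\{\varphi(q)+\tfrac\Lambda2\|x-q\|^2\right\}.$$

Let $\pi(x)$ be the minimizer and $r(x)=x-\pi(x)$. Then $\nabla\bar\varphi=\Lambda r$, and

$$[\Lambda r(x)-\nabla\varphi(\pi(x))]^T(q-\pi(x))\le0,\quad\forall\,q\in\Sigma.\tag{4.7}$$

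Set $\bar b=b\circ\pi$.

**Theorem 4.1 (The hard game)** *There are absolute constants $C_0,C_1$ such that, for every $m\ge2$, some strongly convex function $\Psi$ on $\Re^N\times\Re^N$ has the following property. The game $J_1=\Psi+\omega$, $J_2=\Psi-\omega$ belongs to $\mathcal G(N,C_0m^2)$, its responses are $B_1=B_2=\bar b$, and its solution is the origin.*

**Proof** Let $v=\bar\varphi+Q$. At every point $(\bar b(y),y)$ we prescribe the value and gradient of the function $(x,y)\mapsto v(y)-\omega(x,y)$. At every point $(x,\bar b(x))$ we prescribe those of $(x,y)\mapsto v(x)+\omega(x,y)$. We verify the hypothesis of Lemma 4.1.2 with $\tau=c/m$. Exchanging $x$ and $y$ exchanges the two families, so we may take the base to be $(\bar b(y),y)$.

*Two points of the same family.* Let the other point be $(\bar b(y'),y')$. The defect is

$$E=D_{\bar\varphi}(y',y)+Q(\Delta y)+\omega(\Delta y,\Delta\bar b).$$

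Expanding the definition of $\bar\varphi$ and using (4.7),

$$\begin{aligned}D_{\bar\varphi}(y',y)&=\varphi(\pi(y'))-\varphi(\pi(y))-\Lambda r(y)^T\Delta\pi+\tfrac\Lambda2\|\Delta r\|^2\\&\ge D_\varphi(\pi(y'),\pi(y))+\tfrac\Lambda2\|\Delta r\|^2.\end{aligned}$$

Moreover $\Delta y=\Delta\pi+\Delta r$, so $Q(\Delta y)\ge\frac12Q(\Delta\pi)-Q(\Delta r)$. Lemma 4.3 and (4.3) now give, for large $C_1$,

$$\begin{aligned}E&\ge\frac cm\left(\|\Delta\pi\|^2+\|\Delta\bar b\|^2\right)+\left(\tfrac\Lambda2-C\right)\|\Delta r\|^2-9\|\Delta r\|\|\Delta\bar b\|\\&\ge\frac c{2m}\left(\|\Delta\pi\|^2+\|\Delta\bar b\|^2\right)+m\|\Delta r\|^2.\end{aligned}$$

The squared distances between the two points, and between the two gradients, are at most $C(\|\Delta\pi\|^2+\|\Delta\bar b\|^2+m^2\|\Delta r\|^2)$. They are thus at most $CmE$.

*Points of different families.* Let the other point be $(x,\bar b(x))$. The defect is

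$$\begin{aligned}E={}&\left[v(x)-v(y)+\nabla v(y)^T(y-\bar b(x))\right]\\&+\left[\omega(x,\bar b(x))+\omega(y,\bar b(y))+\omega(x,y)-\omega(\bar b(x),\bar b(y))\right].\end{aligned}$$

Put $S^2=\pi(x)_1^2+\pi(y)_1^2$ and $\rho^2=\|r(x)\|^2+\|r(y)\|^2$, and evaluate $W$ and $\Theta$ at $(\pi(x),\pi(y))$. By (4.1), the vectors $\pi(x),\pi(y),\bar b(x),\bar b(y)$ have norms at most $\sqrt m\,S$. By (4.3), the second bracket is at least $W-C\sqrt m\,S\rho-C\rho^2$.

From (4.7) and convexity, $\Lambda r(y)^T(\pi(y)-\bar b(x))\ge\varphi(\pi(y))-\varphi(\bar b(x))$. Hence $\bar\varphi$ contributes at least

$$\tfrac\Lambda2\rho^2-\varphi(\bar b(x))\ge\tfrac\Lambda2\rho^2-9\varepsilon S^2$$

to the first bracket. The quadratic $Q$ contributes

$$Q(x)-Q(\bar b(x))+Q(y-\bar b(x))\ge\beta\Theta-CS\rho-\varepsilon S^2.$$

Lemma 4.2 and $1/16-10\varepsilon\ge1/32$ give, for large $C_1$,

$$E\ge\frac{S^2}{32}+\left(\tfrac\Lambda2-C\right)\rho^2-C\sqrt m\,S\rho\ge\frac{S^2}{64}+m\rho^2.$$

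Both points and both gradients have squared norms at most $C(mS^2+m^2\rho^2)\le CmE$.

*Conclusion.* Lemma 4.1.2 provides $\Psi$. By construction, $\nabla_xJ_1$ vanishes at $(\bar b(y),y)$ and $\nabla_yJ_2$ vanishes at $(x,\bar b(x))$. Thus $B_1=B_2=\bar b$, and the origin is the solution because $\bar b(0)=0$.

The mapping $F$ is $\nabla\Psi$ plus a skew-symmetric linear map of norm at most 9. Hence

$$\Delta F^T\Delta z\ge\max\left\{\tau\|\Delta z\|^2,\ \tfrac\tau3\|\Delta\nabla\Psi\|^2\right\},\qquad\|\Delta F\|^2\le2\|\Delta\nabla\Psi\|^2+162\|\Delta z\|^2.$$

So (1.1) holds with $\mu=\tau$ and $\ell=168/\tau$. □

**Theorem 4.2 (An exponential lower bound)** *Let $m\ge2$, $N=2^m-1$ and $n\ge3N$.*

1. *For every deterministic response algorithm with at most $N-1$ queries, there is a game in $\mathcal G(n,C_0m^2)$ on which $\|\hat z-z^*\|\ge\|z^*\|>0$.*
2. *There is one game in this class on which the same holds for every span method with at most $N-1$ queries.*

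**Proof** Let $V_k=\{x\in\Re^N\mid x_1=1,\ x_a=0\text{ for }a>k\}$. We claim that

$$\bar b(V_k)\subseteq V_{k+1},\quad1\le k\le N-1.\tag{4.8}$$

Let $x\in V_k$ and $q\in\Sigma$. Replace $q_1$ by 1, and $q_a$ by 0 for $a>k$. This keeps $q$ in $\Sigma$ and increases neither $\varphi(q)$ nor $\|x-q\|$. The minimizer is unique, so $\pi(x)\in V_k$. Then $h_j(\pi(x))=1$ for $j\ge k$, and (4.8) follows from (4.4).

Let $U$ be an $n\times N$ matrix with orthonormal columns $u_1,\dots,u_N$, and let $e_1$ be the first unit vector of $\Re^N$. Evaluate the costs of Theorem 4.1 at $(e_1+U^Tx,\ e_1+U^Ty)$. To each cost add half the squared distance from that player's variable to the range of $U$. Since $\mu\le1\le\ell$, the new game is in $\mathcal G(n,C_0m^2)$. Its solution is $z^*=(-u_1,-u_1)$, and both responses equal

$$x\mapsto U\left(\bar b(e_1+U^Tx)-e_1\right).$$

Suppose that $x$ is orthogonal to $u_1,u_{k+1},\dots,u_N$, where $k\le N-1$. By (4.8), the response lies in the span of $u_2,\dots,u_{k+1}$, and it is determined by $x$ and these vectors.

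1. After receiving query $k$, choose $u_{k+1}$ orthogonal to $u_2,\dots,u_k$ and to both blocks of all queries so far, and answer accordingly. When the algorithm stops, choose $u_1$ and any remaining columns orthogonal to the blocks of all queries and of $\hat z$. This is possible since $n\ge3N$. All answers agree with the resulting game, and $\hat z$ is orthogonal to $z^*$.

2. Fix any $U$. By induction, the blocks of the first $k$ answers lie in the span of $u_2,\dots,u_{k+1}$. Again $\hat z$ is orthogonal to $z^*$. □

**Remark 4.1** The hard game is the sum of a potential game and a bilinear zero-sum game. By moving a small quadratic term from $\Psi$ to the second summand, we can write its mapping as the sum of two mappings that each satisfy Theorem 3.1.2 with a condition number $O(m^2)$.

## 5 Lower bounds in polynomial dimension

Theorem 4.2 leaves open the possibility of a method whose cost is polynomial in both $n$ and $\kappa$, for instance one that differentiates $B$ numerically. We now exclude this.

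### 5.1 Descent fields as best responses

The next theorem shows that any sufficiently regular field of descent directions for a strongly monotone mapping arises from diagonalization.

**Theorem 5.1 (Realization)** *Let $M\ge2$. Let $\Phi:\Re^n\to\Re^n$ be $M^{-1}$-strongly monotone and $M$-Lipschitz, with $\Phi(\xi^*)=0$. Let $d:\Re^n\to\Re^n$ be in $C^2$, with $d(\xi^*)=0$ and*

$$\|\nabla d(\xi)\|\le M,\qquad\|\xi-\xi^*\|\,\|\nabla^2d(\xi)\|\le M,\qquad\Phi(\xi)^Td(\xi)\le-\|\xi-\xi^*\|^2/M$$

*for all $\xi$. Put $\eta=10^{-4}M^{-6}$. Then some game in $\mathcal G(n,CM^{20})$ has the solution $(\xi^*,\xi^*)$ and the responses*

$$B_1(y)=y+\eta\,d(y),\qquad B_2(x)=x.$$

**Proof** Translate so that $\xi^*=0$. Treating the cases $\|\Delta\xi\|\le\|\xi\|/2$ and $\|\Delta\xi\|>\|\xi\|/2$ separately, we find

$$\|\xi\|\,\|\nabla d(\xi')-\nabla d(\xi)\|\le4M\|\Delta\xi\|.\tag{5.1}$$

Let $\nu=1/(2M)$ and $A=2M^3$. We look for costs of the form

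$$J_2=\tfrac A2\|x-y\|^2+\psi(x,y),\qquad J_1=J_2+(\Phi(y)-\nu y)^Tx,$$

with $\psi$ convex. Use the coordinates $\xi=y$ and $w=x-y$, which distort norms only by an absolute factor. The map $\Phi-\nu I$ is $\nu$-strongly monotone and $M$-Lipschitz. Hence, for any differentiable convex $\psi$,

$$\Delta F^T\Delta z\ge\nu\|\Delta\xi\|^2-M\|\Delta\xi\|\|\Delta w\|+A\|\Delta w\|^2\ge\frac cM\|\Delta z\|^2.\tag{5.2}$$

Define

$$G(\xi)=-\Phi(\xi)-(A+\nu)\eta\,d(\xi),\qquad H(\xi)=\nu\xi-\nabla d(\xi)^TG(\xi).$$

Both vanish at the origin. The map $G$ is $2M$-Lipschitz and satisfies $G(\xi)^Td(\xi)\ge\nu\|\xi\|^2$. By (5.1), $H$ is $11M^2$-Lipschitz.

Write $\psi=\frac\nu2\|x\|^2+\phi(\xi,w)$. On the *diagonal* $w=0$ we prescribe $\phi=0$ and $\nabla\phi=0$. On the *graph* $w=\eta d(\xi)$ we prescribe

$$\phi=\tfrac12\eta\nu\|\xi\|^2,\qquad\nabla_\xi\phi=\eta H(\xi),\qquad\nabla_w\phi=G(\xi).$$

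These data give $F_2=0$ on the diagonal and $F_1=0$ on the graph, as required. We estimate their defects for $\phi$.

- For two diagonal points the defect is zero.
- For two graph points it equals $\frac12\eta\nu\|\Delta\xi\|^2-\eta G(\xi)^T(\Delta d-\nabla d(\xi)\Delta\xi)$. By (5.1) this is at least $-4\eta M^2\|\Delta\xi\|^2$.
- For a mixed pair, let $\zeta$ be the $\xi$-coordinate of the graph point. With the base on the diagonal, the defect is $\frac12\eta\nu\|\zeta\|^2$. With the base on the graph, it is
$$-\tfrac12\eta\nu\|\zeta\|^2-\eta H(\zeta)^T\Delta\xi+\eta G(\zeta)^Td(\zeta)\ge\tfrac12\eta\nu\|\zeta\|^2-11\eta M^2\|\zeta\|\|\Delta\xi\|.$$

The defects for $\psi$ are larger by $\frac\nu2\|\Delta x\|^2\ge\frac\nu4\|\Delta\xi\|^2-\frac\nu2\|\Delta w\|^2$. Here $\|\Delta w\|\le\eta M\|\Delta\xi\|$ in the first two cases, and $\|\Delta w\|\le\eta M\|\zeta\|$ in the third. Put $\zeta=0$ in the first two cases. Young's inequality and the choice of $\eta$ then show that every defect for $\psi$ is at least

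$$\tfrac18\nu\|\Delta\xi\|^2+\tfrac14\eta\nu\|\zeta\|^2.$$

The corresponding gradients of $\psi$ differ by at most $CM(\|\Delta\xi\|+\|\zeta\|)$. Lemma 4.1.1 therefore applies with $L=CM^9$. The resulting $F$ is $CM^9$-Lipschitz, and with (5.2) this gives $\kappa\le CM^{20}$. □

**Corollary 5.1 (Failure of every step length rule)** *There is a game on $\Re^2\times\Re^2$, with $F\in C^\infty$ satisfying (1.1), and a nonempty open set of starting points from which*

$$z^{k+1}=z^k+t_k\left(B(z^k)-z^k\right)$$

*stays bounded away from the solution for every choice of $t_k\ge0$.*

**Proof** Identify $\Re^2$ with the complex plane. Apply the theorem with $\Phi(\xi)=(1+2i)\xi$, $d(\xi)=(1-i)\xi$ and $M=3$. Then $B(x,y)=(\lambda^2y,x)$, where $\lambda^2=1+\eta-i\eta$ and $\operatorname{Re}\lambda>1$. The functional $\zeta(x,y)=x+\lambda y$ satisfies $\zeta(B(z))=\lambda\zeta(z)$.

Convolve $F$ with a smooth probability density supported in the unit ball. This preserves the game structure and (1.1). It moves the solution and each response by at most $\kappa$. For the new game, therefore,

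$$\zeta(B(z)-z)=(\lambda-1)\zeta(z)+O(1)$$

uniformly in $z$. If $|\zeta(z^0)|$ is large enough, then $|\zeta(z^k)|$ never decreases, and it exceeds the value of $|\zeta|$ at the solution. □

**Remark 5.1** The approximations $f_k$ in this example are uniformly strongly convex and have uniformly Lipschitz gradients. After subtraction of affine terms, which do not affect [CA], they are equicontinuous on bounded sets. Equicontinuity and strong monotonicity alone thus cannot ensure convergence of the descent method of Larsson and Patriksson (1994), whatever line search is used. The example does not address the question under an additional smallness condition such as their (4.3).

### 5.2 Randomized algorithms

**Theorem 5.2 (No polynomial response algorithm)** *For every $m\ge2$ there are $n\le m^C$ and $\kappa\le m^C$ with the following property. For every randomized response algorithm with at most $2^m-2$ queries, some game in $\mathcal G(n,\kappa)$ has $\|z^*\|\le2m$ and*

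$$\Pr\left(\|\hat z-z^*\|<1/2\right)\le2^{-m}.$$

**Proof** We use the tree of Section 4.2. Let $\delta=10^{-4}m^{-5}$ and $n=\lceil24m\delta^{-4}\rceil$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For a fixed $\xi$, Hoeffding's inequality states that

$$\Pr\left(|u_a^T\xi|>t\|\xi\|\right)\le2e^{-nt^2/2}.\tag{5.3}$$

Hence the event $\mathcal A$ that $|u_a^Tu_{a'}|\le\delta^2/2$ for all $a\ne a'$ has probability at least $1/2$. We construct a game for each outcome in $\mathcal A$.

*The mapping $\Phi$.* Put

$$g_j=\sum_{a:\,j\in I_a}u_a,\qquad q_j=-\sum_{a\in R(j)}u_a.$$

Then $\|g_j\|\le m$, $\|q_j\|\le2m$ and $q_N=0$. The sums defining $q_j$ and $g_k$ have one index in common if $k>j$, and none otherwise. So $q_j^Tg_k$ is within $m^2\delta^2$ of $-1$ in the first case, and of 0 in the second. It follows that $(q_j-q_k)^T(g_j-g_k)\ge1/2$ for $j\ne k$.

Let $\mu_0=1/(16m^2)$, $L=100m^2$ and $\tilde q_j=q_j-\mu_0g_j$. For $j\ne k$,

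$$(\tilde q_j-\tilde q_k)^T(g_j-g_k)\ge1/4\ge\|\tilde q_j-\tilde q_k\|^2/L.$$

The map $g_j\mapsto g_j-2\tilde q_j/L$ is therefore nonexpansive. By the theorem of Kirszbraun (1934), it has a nonexpansive extension $V:\Re^n\to\Re^n$. The mapping $\Phi=\mu_0I+\frac L2(I-V)$ is $\mu_0$-strongly monotone and $101m^2$-Lipschitz, and $\Phi(g_j)=q_j$. Its zero is $\xi^*=g_N$.

*The field $d$.* Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Fix a smooth $\chi:\Re\to[0,1]$ which equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Define

$$\theta_a(\xi)=\chi\!\left(\frac{u_a^T\xi}{\delta\langle\xi\rangle}\right),\qquad H_0=0,\qquad H_j=\prod_{a=j}^N\theta_a\quad(0<j<N),\qquad H_N=1,$$

$$T(\xi)=\sum_{j=1}^N\left(H_j(\xi)-H_{j-1}(\xi)\right)g_j,\qquad d(\xi)=T(\xi)-\xi.$$

Thus $T(\xi)$ is a convex combination of the points $g_j$. We shall use the implication

$$u_j^T\xi\le2\delta\langle\xi\rangle\quad\Longrightarrow\quad\|\xi-g_j\|\ge\max\left\{\tfrac12,\ \langle\xi\rangle/(6m)\right\}.\tag{5.4}$$

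It is immediate if $\|\xi\|\ge2m$. Otherwise $\langle\xi\rangle\le3m$ and $u_j^T(g_j-\xi)\ge1/2$. In particular, (5.4) shows that $\theta_N(g_N)=0$, so $d(g_N)=0$.

Suppose that $j<N$ and $H_j(\xi)>0$. Then $u_a^T\xi\le2\delta\langle\xi\rangle$ for all $a\ge j$, and so $q_j^T(\xi-g_j)\ge-5m\delta\langle\xi\rangle^2$. Strong monotonicity, (5.4) and $\|\xi-g_N\|\le2m\langle\xi\rangle$ give

$$\Phi(\xi)^T(\xi-g_j)\ge\left(\frac1{576m^4}-5m\delta\right)\langle\xi\rangle^2\ge\frac{\|\xi-g_N\|^2}{4000m^6}.$$

The outer inequality also holds for $j=N$, by strong monotonicity. Taking the convex combination, we obtain $\Phi(\xi)^Td(\xi)\le-\|\xi-g_N\|^2/(4000m^6)$.

To bound the derivatives, suppose that $s$ indices satisfy $u_a^T\xi\ge\delta\langle\xi\rangle$. The sum of these $u_a$ has norm at least $s\delta$ and at most $(s+s^2\delta^2/2)^{1/2}$. Hence $s\le2/\delta^2$. Near $\xi$, all the other factors $\theta_a$ equal 1. So at most $s+2$ coefficients in $T$ are nonzero there, and each $H_j$ has at most $s$ nonconstant factors. Since $\|\nabla^k\theta_a(\xi)\|\le C(\delta\langle\xi\rangle)^{-k}$ for $k=1,2$, we get

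$$\|\nabla T(\xi)\|\le m^C,\qquad\|\nabla^2T(\xi)\|\le m^C/\langle\xi\rangle.$$

Theorem 5.1 therefore applies, with one value $M=m^C$ for all outcomes in $\mathcal A$. The solution of the game is $z^*=(g_N,g_N)$.

*The algorithm.* We may assume that it makes exactly $N-1$ queries. Consider a simulated run, in which query $k$ is answered with $\theta_a$ replaced by 1 for all $a\ge k$. Then $H_j=1$ for $j\ge k$, so this answer involves only $u_1,\dots,u_k$.

Let $y^k$ be the second block of query $k$, and $y^N$ the second block of the output. In the simulated run, $y^k$ is independent of $u_k,\dots,u_N$. By (5.3), outside an event of probability at most $2N^2e^{-n\delta^2/2}\le2^{-m-1}$,

$$u_a^Ty^k\le\delta\langle y^k\rangle\quad\text{whenever }1\le k\le a\le N.$$

If this holds and $\mathcal A$ occurs, then all simulated answers are correct, and the simulated run is the true run. Moreover $\|y^N-g_N\|\ge1/2$ by (5.4). Conditional on $\mathcal A$, the probability that $\|\hat z-z^*\|<1/2$ is thus at most $2^{-m}$. The same bound then holds for at least one outcome in $\mathcal A$. □

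## 6 A convergent algorithm for varying cost approximations

We return to [VIP] on an arbitrary closed convex set $X$, under (1.1) with $\kappa=\ell/\mu$. By Corollary 5.1, it is not enough to step from the latest iterate. We step instead from an average of all earlier iterates with slowly decaying weights.

Let $\alpha=1/(3\sqrt\kappa)$, and define $w_k$ and $a_j$ by

$$(1-t)^\alpha=1-\sum_{k\ge1}w_kt^k,\qquad a_j=1-\sum_{k<j}w_k.$$

All these numbers are positive, and $\sum_kw_k=1$. Given $z^0\in X$ and a number $N$ of iterations, repeat the following for $j=1,\dots,N$.

1. Form $\bar z^j=a_jz^0+\sum_{k=1}^{j-1}w_kz^{j-k}$.
2. Choose any function $f_j$ that is $\mu$-strongly convex with an $\ell$-Lipschitz gradient on $X$. Let $s^j$ solve [CA] at $\bar z^j$ with $f=f_j$.
3. Set $z^j=\bar z^j+(s^j-\bar z^j)/\kappa$.

The output is $\hat z=\frac1N\sum_js^j$. For a game we may take $s^j=B(\bar z^j)$, and the method is then a deterministic response algorithm.

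The $w_k$ are the weights of a fractional difference (Lubich, 1986). The proof below is a multiplier argument of the kind used in feedback stability by Zames and Falb (1968) and Cho and Narendra (1968). Related sublinear bounds on sums of squared steps are known for nested Galerkin solutions (Feischl, 2022; Feischl and Niederkofler, 2026).

We measure the error by the convex function

$$\Gamma(z)=\mu\|z-z^*\|^2+F(z^*)^T(z-z^*).$$

Both terms are nonnegative on $X$, and the second vanishes in the unconstrained case.

**Theorem 6.1 (Global convergence)** *For every admissible choice of the functions $f_j$,*

$$\Gamma(\hat z)\le2^{10}\kappa^6N^{-\alpha}\,\Gamma(z^0).$$

*In particular, $N=\lceil(4\kappa)^{18\sqrt\kappa}\rceil$ iterations reduce $\Gamma$ by a factor of at least four, and restarting from $\hat z$ gives linear convergence.*

**Proof** Let $d^j=s^j-\bar z^j$. Taking $z'=\bar z^j$ in (2.1) gives $F(\bar z^j)^Td^j\le-\mu\|d^j\|^2$. By Lipschitz continuity and the choice of step,

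$$F(z^j)^T(z^j-\bar z^j)\le0.\tag{6.1}$$

Taking $z'=z^*$ in (2.1) gives $\Gamma(s^j)\le F(s^j)^T(s^j-z^*)\le2\ell\|d^j\|\|s^j-z^*\|$. Hence

$$\Gamma(s^j)\le4\ell\kappa\|d^j\|^2=4\ell\kappa^3\|z^j-\bar z^j\|^2.\tag{6.2}$$

For finitely supported vector sequences on the integers, define

$$(Du)_j=u_j-\sum_kw_ku_{j-k},\qquad[v,u]=\frac12\sum_kw_k\sum_j(v_j-v_{j-k})^T(u_j-u_{j-k}),$$

and $|u|_w=[u,u]^{1/2}$. The Fourier symbol of $D$ is $(1-e^{-i\vartheta})^\alpha$. Its argument is at most $\pi\alpha/2$ in absolute value, and its real part is the symbol of $[\cdot,\cdot]$. Since $\tan(\pi\alpha/2)\le2\alpha$, Parseval's identity gives

$$\Big|\sum_jv_j^T(Du)_j-[v,u]\Big|\le2\alpha\,|v|_w|u|_w.\tag{6.3}$$

Put $u_j=z^j-z^0$ and $v_j=F(z^j)-F(z^0)$ for $1\le j\le N$, and let both vanish elsewhere. Then $(Du)_j=z^j-\bar z^j$ for $1\le j\le N$. Let $g=F(z^0)-F(z^*)$ and $A_N=\sum_{j\le N}a_j$. Summing (6.1), we get

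$$0\ge\sum_{j=1}^N\left[v_j+g+F(z^*)\right]^T(Du)_j.\tag{6.4}$$

We bound the three parts in turn. By (1.1), $[v,u]\ge\frac\mu2|u|_w^2+\frac1{2\ell}|v|_w^2$. With (6.3), this shows that

$$\sum_{j=1}^Nv_j^T(Du)_j\ge\tfrac12(\mu-4\alpha^2\ell)|u|_w^2\ge\tfrac\mu4|u|_w^2.$$

The sequence that equals $g$ on $\{1,\dots,N\}$ and vanishes elsewhere has $|\cdot|_w^2=A_N\|g\|^2$. By (6.3) again,

$$\sum_{j=1}^Ng^T(Du)_j\ge-2\sqrt{A_N}\,\|g\|\,|u|_w\ge-\tfrac\mu8|u|_w^2-8A_N\|g\|^2/\mu.$$

Finally, since $z^*$ solves [VIP],

$$\sum_{j=1}^NF(z^*)^T(Du)_j=\sum_{j=1}^Na_{N-j+1}F(z^*)^Tu_j\ge-A_NF(z^*)^T(z^0-z^*).$$

Insert these bounds in (6.4) and use $\|g\|\le\ell\|z^0-z^*\|$. The result is $|u|_w^2\le64\kappa^2A_N\Gamma(z^0)/\mu$.

Jensen's inequality gives $\sum_j\|(Du)_j\|^2\le2|u|_w^2$. By (6.2) and the convexity of $\Gamma$,

$$\Gamma(\hat z)\le2^9\kappa^6\,(A_N/N)\,\Gamma(z^0).$$

The number $A_N$ is the coefficient of $t^{N-1}$ in $(1-t)^{\alpha-2}$. Therefore

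$$A_N/N=\prod_{k=2}^N(1-\alpha/k)\le e^\alpha N^{-\alpha}\le2N^{-\alpha},$$

and the theorem follows. □

**Remark 6.1** The theorem needs no continuity of $f_j$ with respect to the iteration, no differentiability of $F$, and no weak interaction between blocks. Restrictive conditions can thus be removed for iteration dependent approximations. By Theorem 4.2, the price in the worst case is a superpolynomial number of subproblems.

## 7 Concluding remarks

Strong monotonicity makes it possible to solve a game from its best responses, but not to do so efficiently. An efficient method for all of $\mathcal G(n,\kappa)$ must obtain further information, such as values of $F$. In high dimension it must also leave the span of the responses.

Several questions remain open.

1. The exponents in Theorem 2.1 differ by a factor $\log\kappa$. Moreover, we obtain the exponent $\sqrt\kappa$ only for deterministic algorithms and span methods in high dimension. Theorem 5.2 gives a smaller power of $\kappa$.
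2. The condition number could instead be defined as $M/\mu$, with $M$ the Lipschitz constant of $F$. Our results then give the lower bound $e^{c\sqrt{M/\mu}}$ and the upper bound $(2M/\mu)^{CM/\mu}$, which do not match.
3. Both lower bounds use two vector blocks. We do not know the complexity of diagonalization with many scalar blocks.
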